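# Induction Is Incomplete for Monadic Transitive-Closure Logic on Possibly Infinite Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lev-Ami, Immerman, Reps, Sagiv, Srivastava and Yorsh simulate reachability in first-order logic with an unfolding axiom and an induction scheme. We study their method when a closure may be introduced for every definable binary relation, with parameters and nesting. We show that it is incomplete on trees that are not required to be finite, although validity there is decidable.

Let $L$ be a regular language of finite binary trees that contains some, but not all, one-node trees. We construct a locally defined edge relation and a sentence saying that one path along these edges does not exist. The sentence is true in every tree. It is provable if and only if $L$ is definable in monadic transitive-closure logic, which fails for some $L$ by a theorem of ten Cate and Segoufin. We also show that one uninterpreted unary predicate, with two axiom schemes, restores completeness on the class of all finite and infinite trees with a given finite set of selectors.

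## 1. Introduction

This paper asks how much of reachability first-order induction can capture. The question comes from Lev-Ami et al. [LIR+09], who verify pointer programs with a first-order prover. They name the closure of an edge relation $f$ by a new symbol $f_{tc}$ and constrain it by an unfolding axiom, $T_1$, and an induction scheme, **IND**. Unfolding suffices to prove that paths exist. To prove that a path does not exist, one supplies a *color*: a formula that holds at the source, fails at the target, and is preserved along edges.

On arbitrary graphs, no sound and recursively enumerable axiom system is complete. That obstacle says nothing about induction in particular, so the informative cases are those in which validity is decidable. Lev-Ami et al. proved completeness for words and conjectured it for trees.

When a proof attempt fails, the natural response is to invent a better color, perhaps by defining an auxiliary edge relation and taking its closure. We allow every such step, and show that some proofs still cannot be found. Our contributions are the following.

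**An unprovable non-reachability property.** We give an edge relation $f$, defined on trees by a local first-order formula, and two children of the root that no $f$-path ever connects. This fact is not provable from $T_1$, **IND** and the tree axioms, whatever colors and auxiliary closures of binary relations are used (Corollary 3.3). Consequently there is a safe, read-only program with one pointer variable that the method cannot verify with any loop invariant.

**An exact criterion.** The example belongs to a family of valid sentences $\chi_L$, indexed by regular tree languages $L$ that contain some but not all one-node trees. We prove that $\chi_L$ is provable exactly when $L$ is definable in monadic transitive-closure logic (Theorem 3.2).

The countermodels use trees in which some subtrees offer two alternatives. A path may choose again each time it enters such a subtree, so it can do things that are impossible in any single tree. Paths remain finite, so induction remains sound. The main work is to ensure that formulas of bounded rank cannot see the choices.

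**A complete axiomatization.** We add one color $B$ that has no definition, with axioms describing it as a finite subtree that contains witnessing paths. The resulting system proves exactly the $B$-free sentences that are true in all trees (Theorem 6.1).

**Scope.** The conjecture in [LIR+09] does not fix a vocabulary. Our result refutes it when trees may be infinite and defined edge relations may be closed. It does not refute the reading in which only the child relation is closed. Nor does it apply to trees axiomatized as finite, for which Gheerbrant and ten Cate have a complete system [GtC12]. Closures of relations on tuples are not considered.

**Outline.** Section 2 fixes the logic. Section 3 constructs $\chi_L$ and states the criterion. Section 4 develops types for trees with alternatives, and Section 5 proves the criterion. Section 6 gives the complete axiomatization. Sections 7 and 8 discuss related work and open questions.

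## 2. Preliminaries

### 2.1 Notation

*Syntax:* Start with first-order logic with equality over a finite relational vocabulary $\tau$ without nullary symbols. Whenever $\psi(\bar z;u,v)$ is a formula, add a relation symbol $\psi_{tc}(\bar z;u,v)$, and continue recursively. The variables $\bar z$ are parameters, which we often suppress. The **rank** of a formula is its nesting depth of quantifiers and closures. In particular, the rank of $\psi_{tc}$ is one more than that of $\psi$.

*Semantics:* A **TC model** interprets each $\psi_{tc}$, for each value of the parameters, as the reflexive transitive closure of $\psi$. Every $\tau$-structure expands to a unique TC model. On TC models the language is monadic transitive-closure logic, written FO(TC). Provability, $\vdash$, is ordinary first-order provability.

Let $\Gamma$ consist of the universal closures of the following, for all formulas $\psi$ and $P$, with arbitrary parameters:

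$$T_1[\psi]:\quad \psi_{tc}(u,v)\leftrightarrow \big(u=v\lor\exists w\,.\,\psi(u,w)\land\psi_{tc}(w,v)\big)$$

$$\mathbf{IND}[P,\psi]:\quad \big(\forall x,y\,.\,P(x)\land\psi(x,y)\to P(y)\big)\to\big(P(u)\land\psi_{tc}(u,v)\to P(v)\big).$$

The second scheme is equivalent to the induction principle of [LIR+09], and so implies all three coloring schemes of that paper.

In a model of $\Gamma$, the relation $\psi_{tc}$ is transitive: apply **IND** to the color $\neg\psi_{tc}(\cdot,v)$. Hence $\psi_{tc}(u,\cdot)$ is the least definable set that contains $u$ and is closed under $\psi$. It follows that $\psi_{tc}$ is monotone in $\psi$, and that every member of this set other than $u$ has a $\psi$-predecessor in the set.

### 2.2 Setting

The vocabulary $\tau$ has a finite set of binary **selectors**, a finite set of unary **labels**, and a unary predicate $root$. Let $down$ be the disjunction of the selectors. We write $x.e$ for the $e$-child of $x$. The theory $A_{tree}$ says:

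- **(A1)** Each selector is a partial function, and each node has exactly one label.
- **(A2)** There is exactly one root. It has no incoming edge, and every other node is $x.e$ for exactly one pair $(x,e)$.
- **(A3)** Every node is $down_{tc}$-reachable from the root.
- **(A4)** No node is $down_{tc}$-reachable from one of its own children, or from two distinct children of the same node.

A **tree** is a TC model of $A_{tree}$. It may be infinite. Truth in all trees is decidable by Rabin's theorem [Rab69], since FO(TC) is contained in monadic second-order logic.

A **data tree** is a finite tree with selectors $l,r$ and two kinds of labels. A node with a *leaf label* has no children, and a node with a *binary label* has both. We use the following result.

**Fact 2.1** (ten Cate and Segoufin [tCS10]). *Some regular language of data trees is not definable in FO(TC).*

This is their separation of FO(TC) from monadic second-order logic on finite ordered trees. The usual binary encoding preserves definability in both logics.

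## 3. A Valid Non-Reachability Property

Let $L$ be a regular language of data trees. Assume there are leaf labels $\lambda_1,\lambda_2$ such that the one-node tree $\lambda_1$ is in $L$ and the one-node tree $\lambda_2$ is not. Any language can be put in this form by adding two new labels and one new tree, without affecting regularity or definability.

Let $(Q,\delta,F_1)$ be the minimal deterministic bottom-up automaton for $L$, and let $F_2=Q\setminus F_1$. Then $|Q|\ge2$.

### 3.1 The Edge Relation

An $f$-path will evaluate the automaton depth-first. While it visits a right subtree, it must remember the state of the left subtree. It records that state by passing through auxiliary subtrees, called controls. Each control has two wires, at most one of which can be crossed. The controls are built in the same way as the whole tree.

Besides $l$ and $r$, we use the following selectors for each **track** $i\in\{1,2\}$:

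- **ports** $in_i$, $end_i$, and $out_{i,s}$ for $s\in Q$;
- **controls** $c_{i,t,s,s'}$ for $t,s,s'\in Q$ with $t\ne s$.

To *link $u$ to $v$ through wire $k$ of $y_1,\dots,y_m$* is to add the edges

$$u\to y_1.in_k,\qquad y_j.end_k\to y_{j+1}.in_k\quad(j<m),\qquad y_m.end_k\to v.$$

Lists of controls are taken in a fixed order. For each node $x$ and track $i$, the relation $f$ has the following edges, each present whenever both its endpoints exist.

- **(E1)** If $x$ has leaf label $\lambda$, there is an edge $x.in_i\to x.out_{i,\delta(\lambda)}$.
- **(E2)** If $x$ has binary label $\beta$, there are:
  - an edge $x.in_i\to x.l.in_i$;
  - for each $t$, a **write chain** linking $x.l.out_{i,t}$ to $x.r.in_i$ through wire 1 of all the controls $x.c_{i,t,s,s'}$ with this $t$;
  - for each $(s,s')$, a **read chain** linking $x.r.out_{i,s'}$ to $x.out_{i,\delta(\beta,s,s')}$ through wire 2 of all the controls $x.c_{i,t,s,s'}$ with this $(s,s')$.
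- **(E3)** For each $s\in F_i$, there is an edge $x.out_{i,s}\to x.end_i$.
- **(E4)** If $x$ is the root, there is an edge $x.end_1\to x.in_2$.

Thus $f$ is defined by an existential-positive first-order formula. On a given track at a given node, *write chain $t$ and read chain $(s,s')$ share a control exactly when $t\neq s$.*

Our sentence is

$$\chi_L\;\equiv\;\forall x,u,v\,.\,root(x)\land in_1(x,u)\land end_2(x,v)\to\neg f_{tc}(u,v).$$

**Proposition 3.1.** *The sentence $\chi_L$ is true in every tree.*

*Proof.* After leaving $x.in_i$, an $f$-path visits only ports of proper descendants of $x$ until it reaches an out-port of $x$. Call a path from $x.in_i$ that stops at the first such out-port a *traversal* of $x$ on track $i$.

By induction on its length, a traversal on track $i$ ends at some $x.out_{i,s}$; call $s$ its *result*. The same induction shows that a traversal of a binary node consists of four parts:

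1. a traversal of $x.l$, with some result $t$;
2. write chain $t$;
3. a traversal of $x.r$, with some result $s'$;
4. a read chain $(s,s')$.

Indeed, the end-ports of $x.l$ and $x.r$ have no outgoing edges, and the only edges leaving the out-ports of a control are those of (E3). In particular, crossing wire $k$ of a control requires a traversal of it with result in $F_k$.

We claim that any two traversals of the same node, on either track, have the same result. We use induction on the greater of their lengths. The leaf case is immediate. At a binary node, suppose one of the traversals had $t\ne s$. It would contain two shorter traversals of $x.c_{i,t,s,s'}$, with results in $F_1$ and $F_2$, contrary to the induction hypothesis. So its result is $\delta(\beta,t,s')$. By the induction hypothesis, $t$ and $s'$ are the same for both traversals. This proves the claim.

Let $\rho$ be the root. A path from $\rho.in_1$ to $\rho.end_2$ must begin with a traversal of $\rho$ with result in $F_1$. It then passes through $\rho.end_1$ to $\rho.in_2$, and continues with a traversal of $\rho$ with result in $F_2$. This contradicts the claim. ∎

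### 3.2 When the Property Is Provable

**Theorem 3.2.** *Let $L$ be a regular language of data trees containing some, but not all, one-node trees. Then $\Gamma\cup A_{tree}\vdash\chi_L$ if and only if $L$ is definable in FO(TC).*

The proof is in Section 5. Together with Fact 2.1 and Proposition 3.1, the theorem gives:

**Corollary 3.3.** *For some finite sets of selectors and labels, a sentence $\chi_L$ is true in all finite and infinite trees but is not provable from $\Gamma\cup A_{tree}$.*

This sentence can be written in the syntax of [LIR+09], with one additional symbol $f$ and its explicit definition. A proof from their $T_1$ and **IND** would translate into a proof from $\Gamma$.

For a programming formulation, consider a tree with parent pointers and the program

```
p = root.in1;
while (*) p = any f-successor of p;
assert p != root.end2;
```

with the precondition that the two named ports exist. The assertion never fails. If some loop invariant had all three verification conditions provable from $\Gamma\cup A_{tree}$, one instance of **IND** would prove $\chi_L$. For undefinable $L$ there is therefore no such invariant.

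## 4. Trees with Alternatives

### 4.1 Pieces and Types

A **piece** is a possibly empty $\tau$-structure with a reflexive, symmetric **compatibility** relation, which is not part of the vocabulary. A tuple or set is compatible if its members are pairwise compatible. A tree is a piece in which all nodes are compatible. We use two operations.

- The **choice** $S_1\oplus S_2$ is the disjoint union of $S_1$ and $S_2$. The roots of both remain roots, and no node of $S_1$ is compatible with a node of $S_2$.
- A **slot** of a finite tree $d$ is a pair $p=(x,e)$ with $x\in d$ and $x.e$ undefined. Given a piece $S_p$ for each slot, the **composite** $d[S_p]$ is the disjoint union of $d$ and the $S_p$, with an $e$-edge from $x$ to every root of $S_{(x,e)}$. Only the root of $d$ remains a root. Two nodes are incompatible exactly when they are incompatible within one $S_p$.

For a compatible tuple $\bar a$, which assigns values to at least the free variables, define **forcing** as follows. Atomic $\tau$-formulas and Boolean connectives have their usual meaning, and $\forall$ is $\neg\exists\neg$.

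- $S,\bar a\Vdash\exists u\,.\,\psi$ if $S,\bar aw\Vdash\psi(w)$ for some $w$ with $\bar aw$ compatible.
- $S,\bar a\Vdash\psi_{tc}(a_i,a_j)$ if there is a sequence $a_i=w_0,\dots,w_n=a_j$ such that, for each $k<n$, the tuple $\bar aw_kw_{k+1}$ is compatible and forces $\psi(w_k,w_{k+1})$.

Nonconsecutive nodes of the sequence need not be compatible. On trees, forcing is truth. In general it depends on $\bar a$ only through the values of the free variables and the set of nodes compatible with $\bar a$.

We define **types** by recursion. Let $tp_0(S,\bar a)$ be the set of atomic $\tau$-formulas, including equalities, that hold of $\bar a$. For a set $W$ of nodes, called a **territory**, the **summary** $R_h(S,\bar a;W)$ is the set of triples $(\Theta,\sigma,\sigma')$ for which there are $w_0,\dots,w_n\in W$, with $n\ge0$, such that

$$tp_h(S,\bar aw_0)=\sigma,\qquad tp_h(S,\bar aw_n)=\sigma',\qquad tp_h(S,\bar aw_kw_{k+1})\in\Theta\quad(k<n).$$

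All displayed tuples must be compatible. Finally, put

$$tp_{h+1}(S,\bar a)=\big(tp_h(S,\bar a),\,R_h(S,\bar a;S)\big).$$

For each $h$ and each tuple length, the recursion gives a finite set of formally possible types. The component $\Theta$ ranges over all subsets of the appropriate set. We omit $\bar a$ when it is empty.

**Lemma 4.1.**

(a) *The type $tp_h(S,\bar a)$ determines which formulas of rank at most $h$ are forced at $\bar a$.*

(b) *A nonempty compatible tuple from $S_i$ has the same types in $S_i$ and in $S_1\oplus S_2$. Moreover,*

$$R_h(S_1\oplus S_2;W_1\cup W_2)=R_h(S_1;W_1)\cup R_h(S_2;W_2).$$

*Proof.* For (a), use induction on $h$. Sequences of length zero show which types of $\bar aw$ occur, and this decides existential formulas. For $\psi_{tc}(a_i,a_j)$, let $\Theta$ be the set of types that force $\psi$. Look for a triple $(\Theta,\sigma,\sigma')$ in which $\sigma$ says $w=a_i$ and $\sigma'$ says $w=a_j$.

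For (b), only nodes of $S_i$ are compatible with a nonempty tuple from $S_i$. This gives the first assertion. It also confines each sequence to one summand, which gives the second. ∎

### 4.2 Composition

Let $\bar a$ be a compatible tuple in $S=d[S_p]$, and let $\bar a_p$ be its subsequence in $S_p$. The **$h$-sketch** is the tree $d$ with additional unary predicates that record:

- for each entry of $\bar a$, the node of $d$ that it equals or the slot in which it lies;
- for each slot $p=(x,e)$, at the node $x$, the type $tp_h(S_p,\bar a_p)$.

Given territories $W_p$, the **extended $h$-sketch** also records the summaries $R_h(S_p,\bar a_p;W_p)$. The corresponding territory of $S$ is $W=d\cup\bigcup_pW_p$.

**Lemma 4.2.** *Fix $h$ and the length of $\bar a$. There are FO(TC) sentences, independent of $d$ and the $S_p$, as follows.*

(a) *For each type $\theta$, a sentence holds in the $h$-sketch exactly when $tp_h(S,\bar a)=\theta$.*

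(b) *For each triple $\gamma$, a sentence holds in the extended $h$-sketch exactly when $\gamma\in R_h(S,\bar a;W)$. It remains true when the recorded summaries are enlarged and the rest of the sketch is unchanged.*

*Proof.* For $h=0$, part (a) is first-order. Part (a) for $h+1$ follows from (a) and (b) for $h$, using full territories. It remains to derive (b) from (a), at the same $h$ and for all tuple lengths.

Let $\gamma=(\Theta,\sigma,\sigma')$. A *station* is a node of $d$, or a pair consisting of a slot and a type. A node $w$ compatible with $\bar a$ has station $w$ if $w\in d$, and station $(p,tp_h(S_p,\bar a_pw))$ if $w\in S_p$. Appending one or two nodes to $\bar a$ changes the sketch at only one or two places. By (a), the following are therefore definable in the sketch:

1. the $h$-type of $\bar aw$, as a function of the station of $w$;
2. the $h$-type of $\bar aww'$, as a function of the two stations, when $w,w'$ are not in the same $S_p$ (they are then compatible with each other);
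3. for each slot $p$, a set $\Theta_p$ such that, for compatible $\bar aww'$ with $w,w'\in S_p$, we have $tp_h(S,\bar aww')\in\Theta$ exactly when $tp_h(S_p,\bar a_pww')\in\Theta_p$.

Form a graph with an *entry* and an *exit* for each station. It has edges

- from the entry to the exit of each node of $d$;
- from the entry of $(p,\kappa)$ to the exit of $(p,\kappa')$, if $(\Theta_p,\kappa,\kappa')$ is in the summary recorded at $p$;
- from the exit of a station to the entry of a station, not both in the same slot, if the type given by item 2 is in $\Theta$.

Then $\gamma\in R_h(S,\bar a;W)$ exactly when this graph has a path from an entry of type $\sigma$ to an exit of type $\sigma'$, in the sense of item 1. To obtain such a path, cut a witnessing sequence into single nodes of $d$ and maximal segments inside one $S_p$. Conversely, replace each entry-to-exit edge by a sequence that witnesses it. Consecutive sequences can be joined, by item 2.

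Enlarging the summaries only adds edges. Finally, each vertex of the graph is a node of $d$ with one of boundedly many tags. Eliminate the tags one at a time, as in Kleene's conversion of automata to regular expressions. This expresses reachability by unions, compositions and closures of definable binary relations on $d$. ∎

When $d$ has one node, the lemma gives finite tables that compute the type and summary of a composite from its root label and the data of its slots. We call these the **one-node rules**.

The rules also hold in an arbitrary model $M$ of $\Gamma$. A **part** of $M$ is the $\tau$-structure induced on a definable set, with a designated root if it is nonempty. Define its types, and its summaries for definable territories, by the recursion above, with all tuples compatible. Read the existence of a sequence through the closure symbol for the relation "both nodes are in $W$ and their type is in $\Theta$." These types and summaries are definable in $M$, uniformly in the parameters.

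**Lemma 4.3.** *In a model $M$ of $\Gamma\cup A_{tree}$, types determine truth in the same way as in Lemma 4.1(a). If a part of $M$ is a one-node composite of parts, its types and summaries obey the one-node rules.*

*Proof.* The argument for Lemma 4.1(a) applies because equivalent formulas have the same closure in $M$.

In Lemma 4.2, sequences are used only to compare the summary with the station graph, which is now finite. A path in this graph yields the required closure fact in $M$, by monotonicity and transitivity.

For the converse, regard the root as a part by itself. Color $w\in W$ if, within its own part and territory, it is reachable by $\Theta$-steps from a node whose entry is reachable in the station graph from an entry of type $\sigma$. This color is definable and includes all nodes of $W$ of type $\sigma$. The exit of every colored node is reachable in the station graph. Hence the color is closed under $\Theta$-steps in $W$, both within parts and between them. Now apply **IND**. ∎

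## 5. On TC-Incompleteness

We prove the two directions of Theorem 3.2. In Sections 5.1 and 5.2, assume that $L$ is not definable, and fix a rank $q\ge1$.

### 5.1 Making the Alternatives Indistinguishable

For a data tree $d$ and pieces $U,V$, let $d\langle U,V\rangle$ be the following composite. Every port slot receives a one-node tree labeled $\lambda_1$. Every control slot of track 1 receives $U$, and every control slot of track 2 receives $V$. The $l$- and $r$-slots of leaves stay empty. Territories of $U$ and $V$ give a territory of the composite, in which we always include the ports.

The extended sketch of $d\langle U,V\rangle$ is determined by $d$ and by the types and summaries of $U,V$, for which there are finitely many possibilities. Each of its additional predicates holds everywhere, nowhere, or exactly at the leaves. So the sentences of Lemma 4.2, for the empty tuple and $h\le q$, give finitely many sentences about $d$ alone.

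Since $L$ is not a Boolean combination of these sentences, there are data trees $d_1\in L$ and $d_2\notin L$ that agree on all of them. Thus:

> **(I)** For all pieces $U,V$ with territories, and all $h\le q$, the composites $d_1\langle U,V\rangle$ and $d_2\langle U,V\rangle$ have the same $h$-type and the same summary $R_h$.

Let $K$ bound, for every $h<q$, the number of six-tuples consisting of three $h$-types and three summaries $R_h$ of the empty tuple. Put $N=K!$. Define pieces $X_1^j,X_2^j,Z^j$ for $j\ge0$ by

$$X_i^0=\lambda_i\langle\emptyset,\emptyset\rangle,\qquad Z^0=X_1^N\oplus X_2^N,\qquad Z^{j+1}=d_1\langle Z^j,Z^j\rangle,$$

and the following rule. The piece $X_i^{j+1}$ is $d_i\langle Z^j,Z^j\rangle$ with the controls of track $i$ refilled. The slot $(x,c_{i,t,s,s'})$ receives $X_1^j$ if $x$ is binary and the automaton assigns state $t$ to $x.l$ in $d_i$. Otherwise it receives $X_2^j$.

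These equations are circular through $Z^0$, but each trip around the cycle passes below a data tree. Unfolding them gives countable pieces in which every node lies in finitely many nested copies of $Z^0$.

Let $\omega_i$ say that the root has children $in_i$ and $end_i$, and that $f_{tc}$ holds from the first to the second.

**Lemma 5.1.** *For all $i$ and $j$, the piece $X_i^j$ forces $\omega_i$.*

*Proof.* We construct, by induction on $j$, a path that uses (E1)–(E3) and avoids all copies of $Z^0$. For $j=0$, use $\delta(\lambda_i)\in F_i$.

For $j+1$, follow the run of the automaton on $d_i$, on track $i$. At a node whose children have states $s,s'$, take write chain $s$ and read chain $(s,s')$. The write chain crosses wire 1 of copies of $X_1^j$, and the read chain crosses wire 2 of copies of $X_2^j$. These crossings exist by induction. The final state is in $F_i$.

Nodes outside all copies of $Z^0$ are compatible with every node. Since $f$ is existential-positive, each edge of this path is forced. ∎

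The next lemma is the core of the proof.

**Lemma 5.2.** *The pieces $X_1^N$, $X_2^N$, $Z^N$ and $Z^0$ have the same $q$-type.*

*Proof.* We show by induction on $h\le q$ that they have the same $h$-type. For $h=0$ this is trivial. Assume it for some $h<q$. We must show that their full summaries $R_h$ are equal.

By Lemma 4.2(a), (I) and induction on $j$, the pieces

$$X_1^{N+j},\qquad X_2^{N+j},\qquad Z^{N+j},\qquad Z^j$$

have a common $h$-type $\theta_j$, for every $j\ge0$.

*Approximations.* In each piece, let territory $n$ consist of the nodes lying in at most $n$ copies of $Z^0$. Here $Z^0$ counts as a copy of itself. Write $\mathbf x_i^j(n)$ and $\mathbf z^j(n)$ for the corresponding summaries $R_h$ of $X_i^j$ and $Z^j$. These sets increase with $n$. Since sequences are finite and there are finitely many triples, each equals the full summary for large $n$. By Lemma 4.1(b),

$$\mathbf z^0(0)=\emptyset,\qquad \mathbf z^0(n+1)=\mathbf x_1^N(n)\cup\mathbf x_2^N(n).\tag{1}$$

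Let $\mathbf s^j(n)=\big(\mathbf x_1^j(n),\mathbf x_2^j(n),\mathbf z^j(n)\big)$. By Lemma 4.2, these three summaries and the three $h$-types at index $j$ determine those at $j+1$, through a map independent of $j$. The preperiod and period of this sequence are at most $K$. Hence

$$\mathbf s^{2N}(n)=\mathbf s^N(n).\tag{2}$$

*Comparison.* Let $U,V$ have $h$-type $\theta_j$ and territories with summaries $\mathbf u,\mathbf v$. By (I), the composites $d_1\langle U,V\rangle$ and $d_2\langle U,V\rangle$ have the same summary. Call it $D_j(\mathbf u,\mathbf v)$. Lemma 4.2(b) gives:

> **(C)** Fill the controls of $d_1$ or $d_2$ with pieces of $h$-type $\theta_j$. If their summaries are contained in $\mathbf u$ on track 1 and in $\mathbf v$ on track 2, the resulting summary is contained in $D_j(\mathbf u,\mathbf v)$. The same holds with all inclusions reversed.

Let $o\in\{0,N\}$. Suppose $\mathbf z^o(n')$ is an upper bound of $\mathbf s^N(n)$, meaning that it contains all three components. By (C) and induction on $j$, the set $\mathbf z^{o+j}(n')$ is an upper bound of $\mathbf s^{N+j}(n)$. Lower bounds propagate in the same way.

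Put $m=2N-1$. Apply this observation first with $o=0$ and $j=N$, then use (2), and apply it again with $o=N$ and $j=N-1$. We obtain:

> **(P)** If $\mathbf z^0(n')$ is an upper bound of $\mathbf s^N(n)$, then so is $\mathbf z^N(n')$, and $\mathbf z^m(n')$ is an upper bound of $\mathbf s^m(n)$. The same holds for lower bounds.

*Each alternative catches up with the other.* We prove by induction on $n$ that

$$\mathbf z^0(n)\text{ is a lower bound of }\mathbf s^N(n).\tag{3}$$

This is clear for $n=0$. If it holds for $n$, then (P) gives, for $i=1,2$,

$$\mathbf z^N(n)\subseteq\mathbf x_i^N(n),\qquad \mathbf z^m(n)\subseteq\mathbf x_i^m(n)\subseteq\mathbf x_i^m(n+1).\tag{4}$$

By (1) and (4), the set $\mathbf z^0(n+1)$ is an upper bound of $\mathbf s^N(n)$. So (P) also gives

$$\mathbf x_i^N(n)\subseteq\mathbf z^N(n+1),\qquad \mathbf x_i^m(n)\subseteq\mathbf z^m(n+1).\tag{5}$$

Now compare the summaries of the controls in two composites.

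| Composite | Track 1 | Track 2 |
|---|---|---|
| $X_1^{2N}$, territory $n$ | $\mathbf x_1^m(n)$ or $\mathbf x_2^m(n)$ | $\mathbf z^m(n)$ |
| $X_2^{2N}$, territory $n+1$ | $\mathbf z^m(n+1)$ | $\mathbf x_1^m(n+1)$ or $\mathbf x_2^m(n+1)$ |

By (C), (4) and (5),

$$\mathbf x_1^{2N}(n)\subseteq D_{N-1}\big(\mathbf z^m(n+1),\mathbf z^m(n)\big)\subseteq\mathbf x_2^{2N}(n+1).$$

Exchanging the tracks gives

$$\mathbf x_2^{2N}(n)\subseteq D_{N-1}\big(\mathbf z^m(n),\mathbf z^m(n+1)\big)\subseteq\mathbf x_1^{2N}(n+1).$$

By (1), (2) and monotonicity in $n$, the set $\mathbf z^0(n+1)$ is contained in both $\mathbf x_1^N(n+1)$ and $\mathbf x_2^N(n+1)$. By (5), it is also contained in $\mathbf z^N(n+1)$. This proves (3) for $n+1$.

*The limit.* For large $n$, statements (1), (3) and (4) concern the full summaries. They give

$$\mathbf z^0\subseteq\mathbf z^N\subseteq\mathbf x_i^N\subseteq\mathbf z^0\qquad(i=1,2).$$

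All four summaries are therefore equal. ∎

### 5.2 The Countermodel

Let $S=X_1^N$.

**Lemma 5.3.** *In $S$, whether a formula of rank at most $q$ is forced at a compatible tuple depends only on the values of its free variables.*

*Proof.* It suffices to compare $\bar a$ with a compatible extension $\bar ab$, where $b$ is assigned to an unused variable. The node $b$ lies in finitely many nested copies of $Z^0$. From each, outermost first, delete the alternative that does not contain $b$. Call the result $S'$.

Each deletion preserves the $q$-type of that copy, taken with the entries of $\bar a$ inside it. If there are no such entries, this is Lemma 5.2. If there are some, they lie in the same alternative as $b$, and Lemma 4.1(b) applies. All enclosing choices have already been resolved, so the whole piece is obtained from this copy by finitely many composites. Lemma 4.2(a) now gives $tp_q(S,\bar a)=tp_q(S',\bar a)$.

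The deleted nodes are exactly those incompatible with $b$. Hence forcing at $\bar a$ in $S'$ agrees with forcing at $\bar ab$ in $S$. Apply Lemma 4.1(a). ∎

**Lemma 5.4.** *For every sufficiently large $q$, some structure satisfies $A_{tree}$, $\omega_1$, $\omega_2$, and all instances of rank at most $q$ of* **IND** *and of the right-to-left half of $T_1$. Its underlying $\tau$-structure is a tree, and it interprets $down_{tc}$ correctly.*

*Proof.* Construct an increasing sequence of finite compatible subsets of $S$, beginning with the root. Schedule every pair consisting of an existential formula of rank at most $q$ and a tuple of nodes already chosen. If the formula is forced at that tuple, add a witness compatible with *all* nodes chosen so far. Such a witness exists by Lemma 5.3. Add its ancestors too; they are compatible with everything that it is compatible with.

Let $T$ be the structure induced on the union. It is closed under parents, and it meets at most one alternative of each copy of $Z^0$. So it is a tree.

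Interpret closure symbols of rank at most $q$ by forcing in $S$, and the others arbitrarily. By induction on formulas, truth in $T$ agrees with forcing for all formulas of rank at most $q$. The closure case uses Lemma 5.3, and the existential case uses the added witnesses.

A forced $down$-path to a node consists of its ancestors. Conversely, a $down$-path in $T$ is forced. Thus $down_{tc}$ is correct and $A_{tree}$ holds. By Lemmas 5.1, 5.2 and 4.1(a), $S$ forces both $\omega_1$ and $\omega_2$, so both hold in $T$.

For the right-to-left half of $T_1$, work at a tuple containing the parameters and $u,w,v$. Either take a sequence of length zero, or prepend $u$ to the sequence witnessing $\psi_{tc}(w,v)$.

For **IND**, suppose its hypotheses hold at a tuple $\bar a$ containing the parameters and $u,v$. They are then forced. Let $u=w_0,\dots,w_n=v$ witness $\psi_{tc}(u,v)$. The forced preservation hypothesis applies to every compatible tuple $\bar aw_kw_{k+1}$, whether or not it lies in $T$. By Lemma 5.3 and induction on $k$, each $P(w_k)$ is forced. Hence $P(v)$ holds in $T$. ∎

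*Proof of Theorem 3.2, "only if".* Suppose $L$ is not definable. By Lemma 5.4 and compactness, some model satisfies $A_{tree}$, $\omega_1$, $\omega_2$, all of **IND**, and the right-to-left half of every $T_1[\psi]$.

The other half follows. Fix $v$, and let $H(u)$ be the right side of $T_1[\psi]$. Since $H(w)$ implies $\psi_{tc}(w,v)$, the conjunction $\psi(u,w)\land H(w)$ implies $H(u)$. So $\neg H$ is closed under $\psi$. Since $H(v)$ holds, **IND** shows that $\psi_{tc}(u,v)$ implies $H(u)$.

The model therefore satisfies $\Gamma$. By $\omega_1$, (E4), $\omega_2$ and transitivity, it violates $\chi_L$. ∎

The structures in Lemma 5.4 interpret $down_{tc}$ correctly. So $\chi_L$ remains unprovable even if we add every sentence over $\tau\cup\{down_{tc}\}$ that is true in all trees.

### 5.3 The Definable Case

*Proof of Theorem 3.2, "if".* Suppose a sentence of rank $q$ defines $L$. By Lemmas 4.1 and 4.2, data trees of the same $q$-type can be exchanged in any context without affecting membership in $L$. They therefore have the same state in the minimal automaton.

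Let $M\models\Gamma\cup A_{tree}$. For a node $x$, let $Y_x$ be the part with root $x$ that is reachable along $l$- and $r$-edges leaving nodes with binary labels. Put $val(x)=s$ if $Y_x$ has the $q$-type of a data tree with state $s$. Otherwise leave $val(x)$ undefined. This partial function is definable.

By Lemma 4.3, a node with leaf label $\lambda$ has value $\delta(\lambda)$. Likewise, a node with binary label $\beta$ whose $l$- and $r$-children have values $s,s'$ has value $\delta(\beta,s,s')$.

Obtain $g$ from $f$ by removing all edges into out-ports and adding the edges $x.in_i\to x.out_{i,val(x)}$, where defined. Let $\rho$ be the root. We may assume that $\rho.in_1$ and $\rho.end_2$ exist. Our color is

$$A(v)\equiv g_{tc}(\rho.in_1,v).$$

Every node of $A$ other than $\rho.in_1$ has a $g$-predecessor in $A$. In particular, if $x.out_{i,s}\in A$, then $val(x)=s$ and $x.in_i\in A$. If $x.end_i\in A$, then $val(x)\in F_i$ and $x.in_i\in A$.

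We check that $A$ is closed under $f$. Only edges into out-ports need attention, and those of (E1) are also $g$-edges. So consider the last edge of read chain $(s,s')$ at $x$ on track $i$, with its source in $A$. Following predecessors backwards for a bounded number of steps shows that:

- every control on this read chain has its value in $F_2$;
- $val(x.r)=s'$;
- every control on some write chain $t$ has its value in $F_1$;
- $val(x.l)=t$ and $x.in_i\in A$.

The two chains cannot share a control, so $t=s$. Therefore $val(x)=\delta(\beta,s,s')$, and the target of the edge is in $A$.

If $\rho.end_2$ were in $A$, following predecessors would give first $val(\rho)\in F_2$ and then, through (E4), $val(\rho)\in F_1$. So it is not in $A$, and **IND** gives $M\models\chi_L$. The completeness theorem for first-order logic finishes the proof. ∎

## 6. Completeness with One Uninterpreted Color

Fix any finite sets of selectors and labels. Add a unary predicate $B$, and extend $\Gamma$ to the larger language. We add two schemes.

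**Fin** says that the parent of a node in $B$ is in $B$, and that for every formula $P$,

$$\Big(\forall x\,.\,B(x)\land\big(\forall y\,.\,down(x,y)\land B(y)\to P(y)\big)\to P(x)\Big)\to\forall x\,.\,B(x)\to P(x).$$

For the second scheme, write $\psi|B$ for $\psi(u,v)\land B(u)\land B(v)$. **Wit** consists of the sentences

$$\Big(\exists\bar z\,.\,\alpha\land\bigwedge_j\psi^j_{tc}(u_j,v_j)\Big)\to\Big(\exists\bar z\,.\,\alpha\land\bigwedge_j\big(B(u_j)\land(\psi^j|B)_{tc}(u_j,v_j)\big)\Big).$$

Here $\alpha$ and the $\psi^j$ do not mention $B$, and $\bar z$ includes all parameters and all the $u_j,v_j$.

**Theorem 6.1.** *A sentence that does not mention $B$ is true in all finite and infinite trees if and only if it is provable from $\Gamma\cup A_{tree}\cup\mathbf{Fin}\cup\mathbf{Wit}$.*

*Proof.* For soundness, note that a proof uses finitely many instances of **Wit**. Given a tree, choose witnesses and paths for those instances whose premises hold. Let $B$ consist of the nodes on these paths and their ancestors. This set is finite, so it also satisfies **Fin**.

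For completeness, let $M$ satisfy the axioms and a $B$-free sentence $\varphi$ of rank at most $q$, where $q\ge1$. We construct a tree satisfying $\varphi$. All types below are over $\tau$.

Let $M_x$ be the part with root $x$ and universe $down_{tc}(x,\cdot)$. By $T_1$ and $A_{tree}$, it is the one-node composite of the parts $M_{x.e}$. Let $\mathcal K$ be the finite set of types $tp_q(M_x)$. For $\theta\in\mathcal K$ and $h<q$, write $\theta[h]$ for its summary component at level $h$. Define the *profile* of $x$ as

$$\Big(tp_q(M_x),\ \big(R_h(M_x;B\cap M_x)\big)_{h<q}\Big).$$

If $x\notin B$, then **IND** shows that $B\cap M_x$ is empty, so these summaries are empty.

For $\theta\in\mathcal K$, a single sentence says that some $M_x$ has type $\theta$ and contains endpoints and a path for every triple in every $\theta[h]$. Applying **Wit** to this sentence gives a node $x_\theta$ with profile $\big(\theta,(\theta[h])_{h<q}\big)$. Since $\theta[0]\neq\emptyset$, this node is in $B$.

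A *frame* is a nonempty finite tree in which some slots are marked by types from $\mathcal K$ and the rest are empty. Compute its profile by the one-node rules, giving each marked slot its type and empty restricted summaries.

There are finitely many profiles, so the property "the profile of $x$ is the profile of a frame" is definable in $M$. Suppose $x\in B$ and its children in $B$ have this property. Put their frames below a node with the label of $x$, and mark the slots of its other children with their types. By Lemma 4.3, this frame has the profile of $x$. By **Fin**, the property holds throughout $B$. We can therefore choose a frame $d_\theta$ with the profile of $x_\theta$.

Let $T_\theta$ be the tree obtained from $d_\theta$ by recursively filling each slot marked $\theta'$ with $T_{\theta'}$. We show by induction on $h\le q$, simultaneously for all $\theta$, that $T_\theta$ has the $h$-type specified by $\theta$. The case $h=0$ is trivial.

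Assume the claim for $h<q$. Let $\mathbf y_\theta(n)$ be the summary $R_h$ of $T_\theta$ whose territory is the first $n$ layers of frames. The $h$-types of all slots are now fixed, so the one-node rules give maps $G_\theta$ with

$$\mathbf y_\theta(0)=\emptyset,\qquad \mathbf y_\theta(n+1)=G_\theta\big((\mathbf y_{\theta'}(n))_{\theta'\in\mathcal K}\big).$$

The second component of the profile of $d_\theta$ says that $G_\theta(\emptyset,\dots,\emptyset)=\theta[h]$. The first says that $G_\theta\big((\theta'[h])_{\theta'}\big)=\theta[h]$. Hence $\mathbf y_\theta(n)=\theta[h]$ for all $n\ge1$. Every sequence lies in finitely many layers, so this is the full summary. This proves the claim for $h+1$.

Take $\theta$ to be the type at the root of $M$. By (A3) and Lemmas 4.1(a) and 4.3, the tree $T_\theta$ satisfies $\varphi$. ∎

## 7. Related Work

**Axiomatizations of reachability.** Nelson [Nel83] gave first-order axioms for reachability along a function. The schemes studied here are those of [LIR+09]. Induction for closures of arbitrary formulas is studied by Avron [Avr03] and by Cohen and Rowe [CR18]. The general incompleteness result in [LIR+09] rests on undecidability, which is unavailable on trees. Berardi and Tatsuta [BT19] separate explicit induction from cyclic proofs for a system of inductive definitions. Elad, Murali and Shoham [EMS25] study incompleteness of proof mechanisms for separation logic.

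**Complete theories of trees.** The closest positive result is that of Gheerbrant and ten Cate [GtC12], who axiomatize FO(TC) on finite sibling-ordered trees. They build on Doets [Doe89] and use composition theorems for nonstandard models. Lemma 4.3 and the induction on frames follow that approach.

On the infinite tree, Siefkes [Sie78] axiomatized weak monadic second-order logic using induction over finite trees, which **Fin** resembles. Das and Riba [DR20] axiomatized full monadic second-order logic. Both systems quantify over sets, whereas Theorem 6.1 uses a single additional predicate.

**Fixed-point logics.** Walukiewicz [Wal00] proved induction complete for the modal $\mu$-calculus. Santocanale and Venema [SV10] emphasize that such a theorem need not pass to a fragment, since proofs may need fixed points outside it. They obtain completeness for flat fragments by adding axioms derived from a subset construction. Theorem 3.2 shows that a shortage of definable properties does obstruct proofs in FO(TC).

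**Techniques.** Fact 2.1 builds on the lower bound of Bojańczyk and Colcombet for tree-walking automata [BC08]. Our controls implement paths with forbidden pairs [GMO76]. The extraction of a model in Lemma 5.4 follows model-theoretic finite forcing [BR70]. The two inclusions through $D_{N-1}$ in Lemma 5.2 are analogous to monotone interpolation in proof complexity [Kra97].

## 8. Conclusion

On possibly infinite trees, unfolding and induction fail to prove a valid non-reachability property, even with every definable color and every closure of a definable binary relation available. For the sentences $\chi_L$, the obstruction is exactly the undefinability of $L$. One uninterpreted color removes the obstruction for all sentences. Several questions remain.

- Is provability from $\Gamma\cup A_{tree}$ decidable? Theorem 3.2 reduces FO(TC)-definability of regular tree languages to this problem, with the vocabulary as part of the input.
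- Is every $\chi_L$ provable in the cyclic system of [CR18], restricted to closures of binary relations?
- Is there a simple complete system for all trees that uses no additional predicate?
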